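# Compressed Sensing of Time-Varying Signals Through an Arbitrary Recurrent Linear Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network with $n$ states is driven by $m$ input channels, of which $s$ are active at each time, and is read through $p$ sensors. Its initial state is unknown. Kafashan, Nandi and Ching gave a recovery theorem for this setting under a restricted isometry condition and a combinatorial rank condition. We prove recovery guarantees for every recurrent matrix and every output matrix of rank $p$, when the afferent weights are Gaussian. For inputs with random supports and a sufficiently long horizon $K$, an $\ell_1$ program with time-dependent weights is exact with $p=O(s\log(mK)+\log^3(mK))$ sensors. This matches the rate of static compressed sensing over a wide range of $s$. Away from the ends of the record, the error bound is independent of the conditioning of the observability matrix. A second convex program recovers all $s$-sparse inputs, exactly and stably, with $p=O(\sqrt{ns}\log m)$. We also show that unweighted $\ell_1$ minimization can fail under the earlier hypotheses, so a change of objective is necessary.

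## I. Introduction

This paper concerns the recovery of a sparse input sequence $u_k$ from the outputs $y_k$ of the network
$$
r_{k+1}=Ar_k+Bu_k+d_k,\qquad y_k=Cr_k+e_k, \tag{1}
$$
where $r_k$ is the state, $d_k$ a disturbance and $e_k$ measurement noise. We ask how many sensors a convex decoder needs when most of the state is hidden.

### A. Motivation

Kafashan, Nandi and Ching [1] study (1) as a model of a sensory circuit with an afferent stage $B$, a recurrent stage $A$ and an output stage $C$. For invertible $C$, they bound the error of $\ell_1$ minimization [1, Thm. 4]. For $p<n$, they assume observability, a restricted isometry property (RIP) of $CB$, and a rank condition on each of $\binom m{2s}^K$ matrices. They then bound the error, with an unspecified constant, of those minimizers that are themselves $s$-sparse [1, Thm. 11]. From this they infer exact noiseless recovery [1, Thm. 12].

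These results do not say how many sensors suffice. Moreover, an $\ell_1$ minimizer need not be $s$-sparse, and Section IV shows that [1, Thm. 12] is false as stated. Hidden states can make some input patterns almost invisible, and the objective must compensate for this. We show that compensation is possible for every network.

### B. Paper Contributions

Let $A$ be arbitrary, let $C$ be any matrix of rank $p$, and let $B$ be Gaussian. We assume no stability, observability or combinatorial rank condition, and no bound on the initial state.

1. For random supports, time-weighted $\ell_1$ minimization is exact and stable with $O(s\log(mK)+\log^3(mK))$ sensors (Theorems 4 and 7). The bound holds for every minimizer and covers both disturbance and noise.
2. For arbitrary supports, a preconditioned group norm recovers all $s$-sparse inputs with $O(\sqrt{ns}\log m)$ sensors, from windows of $\lceil 2n/p\rceil$ steps (Theorems 10 and 12). This count is optimal for such norms up to the logarithm.
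3. Unweighted $\ell_1$ minimization can fail under the hypotheses of [1]. On some networks, no choice of weights recovers all inputs (Section IV).

### C. Prior Results in Sparse Input Recovery

Sefati, Cowan and Vidal [2] prove noiseless $\ell_1$ recovery when the network is observable and a projected input-output matrix has coherence below $1/(2Ks-1)$. The last $m$ columns of that matrix span at most $p$ dimensions. For $p\le n/2<m/2$, the Welch bound therefore makes the coherence at least $(2p)^{-1/2}$. Observability forces $K\ge n/(2p)$, so their condition requires $p>(ns)^{2/3}/2$ for every network.

The closest later work is by Poe, Mallada and Vidal [3], who characterize noiseless $\ell_1$ recovery by a nullspace property. The characterization does not give a sensor count. Their sufficient condition in terms of $(A,B,C)$ uses the part of two consecutive outputs that no initial state can explain. For generic $(A,C)$ with $p\le n/2$, that part is zero.

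Invertibility without regard to the decoder is characterized in [4]. A group LASSO for fixed supports is analyzed in [5] under an incoherence assumption, and a weighted LASSO for detecting one impulse in [6]. See [7] for a survey. Rates close to the static one are known for special dynamics, such as $A=I$ [8] or random orthogonal networks whose full state is read [9]. We know of no earlier sensor bound of this kind for arbitrary $(A,C)$ and an unknown dense initial state. Rescaling and preconditioning also appear in sparse regression [10], [11].

Our proofs use parity relations [12], dual certificates for random supports [14], [15], the sign-elimination argument of [16], and operator scaling [17]. The main new ingredient is Lemma 3, which makes every network nearly isotropic by reweighting time.

### D. Paper Outline

Section II defines the decoders. Section III gives the recovery theorems, Section IV the counterexamples, and Section V the conclusions. The lemmas are proved in the appendices.

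## II. Problem Formulation

In (1), $r_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$, with $\operatorname{rank}C=p\le n<m$. The matrices are known and $y_0,\dots,y_K$ are observed. Write $U=[u_0\cdots u_{K-1}]$. The true input $\bar U$ has $s$-sparse columns, where $s\ge1$. Disturbance and noise are arbitrary subject to $\|d_k\|\le\epsilon'$ and $\|e_k\|\le\epsilon$. Their combined size is
$$
\eta=\epsilon'+\frac{1+\|A\|}{\sigma_p(C)}\,\epsilon ,
$$
where $\sigma_p(C)$ is the smallest nonzero singular value of $C$.

We call $B$ *Gaussian* if its entries are independent $\mathcal N(0,1/p)$ variables. If $C$ has orthonormal rows, the columns of $CB$ then have unit mean square norm.

A pair $((r_k),U)$ is *feasible* if, at all times,
$$
\|r_{k+1}-Ar_k-Bu_k\|\le\epsilon',\qquad \|y_k-Cr_k\|\le\epsilon .
$$
The true trajectory is feasible. We consider three convex problems over the feasible set:
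$$
\text{(P1)}\ \ \min\sum_k\|u_k\|_1,\qquad
\text{(PT)}\ \ \min\sum_k w_k\|u_k\|_1,\qquad
\text{(PG)}\ \ \min\|UW\|_{2,1}.
$$
Here $w_k>0$, the matrix $W\in\mathbb R^{K\times K}$ is invertible, and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. Problem (P1) with $\epsilon=\epsilon'=0$ is the noiseless decoder of [1]. Our $w_k$ and $W$ will not depend on $B$ or on the data.

## III. Results

We first eliminate the hidden states. We then treat random supports and arbitrary supports in turn.

### A. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letter $c$ denotes positive absolute constants that may change between occurrences. The observability matrix $\mathcal O_K$ stacks $C,CA,\dots,CA^K$.

We use Brunovský's normal form [13] for the controllable part of $(A^T,C^T)$. It provides integers $\nu_1,\dots,\nu_p\ge1$ with $\sum_i\nu_i\le n$, and linearly independent vectors $v_{i,j}\in\mathbb R^n$, $0\le j<\nu_i$, such that
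$$
v_{i,\nu_i-1}\in\operatorname{range}C^T,\qquad A^Tv_{i,j}-v_{i,j-1}\in\operatorname{range}C^T\qquad(v_{i,-1}=0). \tag{2}
$$

**Definition 1.** The *generator* $(i,t)$ is the sequence equal to $v_{i,j}$ at time $t+j$ for $0\le j<\nu_i$, and zero elsewhere. For an interval $I$ of integers, the *parity space* $\mathcal Y_I$ is the span of the generators supported in $I$. We regard $\mathcal Y=\mathcal Y_{[0,K-1]}$ as a space of $n\times K$ matrices.

For invertible $W$, let $\Pi_W$ be the orthogonal projection of $\mathbb R^{n\times K}$ onto $\mathcal YW^{-T}$. Let $\Pi_{kl}$ be its $n\times n$ blocks, and put $T_W=(\operatorname{tr}\Pi_{kl})_{k,l}$.

For any orthonormal basis $(\Lambda_a)$ of $\mathcal YW^{-T}$, we have $T_W=\sum_a\Lambda_a^T\Lambda_a$. The generators are linearly independent because the $v_{i,j}$ are. Hence
$$
\dim\mathcal Y_I=\sum_i(|I|+1-\nu_i)_+\ \ge\ p|I|-n. \tag{3}
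$$

**Lemma 2.** Every feasible $U$ satisfies $\|\Pi_W(B(U-\bar U)W)\|_F\le2\eta\sqrt K\,\|W\|$.

*Proof.* See Appendix A. ∎

### B. Case 1: Inputs with Random Supports

Under full observation, $T_W=pI$. The next lemma shows that diagonal weights restore this identity approximately, entry by entry, for every network. The weights need to be small only near the ends of the record.

**Lemma 3 (Taper).** Let $0<\zeta\le1/3$ and $K>K_\zeta:=27(n/p)^2\zeta^{-4}$. For every $(A,C)$ there are weights $w_k\in(0,1]$ such that $W=\operatorname{diag}(w_k)$ satisfies
$$
\max_{k,l}|(T_W-pI)_{kl}|\le3\zeta p ,
$$
and $w_k\ge1/2$ whenever $K_\zeta\le k\le K-1-K_\zeta$.

*Proof.* See Appendix B. ∎

Fix an array of signs $\bar\sigma\in\{\pm1\}^{m\times K}$ and sets $S_k\subset\{1,\dots,m\}$. An input is *compatible* with them if each $\bar u_k$ is supported in $S_k$ and $\bar\sigma_{ik}\bar U_{ik}\ge0$ for all $i,k$. For example, $\bar\sigma\equiv1$ describes nonnegative firing rates.

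**Theorem 4 (Noisy recovery).** There is an absolute constant $c_1$ with the following property. Put $N=mK$ and suppose that
$$
p\ge c_1(s\log N+\log^3N),\qquad K>K_0:=c_1(n/p)^2\log^4N. \tag{4}
$$
For every $(A,C)$ there are weights $w_k\in(0,1]$, with $w_k\ge1/2$ for $K_0\le k\le K-1-K_0$, for which a Gaussian $B$ satisfies the following statement with probability at least $1-N^{-2}$.

Fix any $\bar\sigma$, and draw independent uniform $s$-subsets $S_0,\dots,S_{K-1}$. With probability at least $1-N^{-2}$, simultaneously for all compatible inputs, initial states, disturbances and noises, every solution $U^*$ of (PT) satisfies
$$
\Big(\sum_{k=0}^{K-1}w_k^2\|u_k^*-\bar u_k\|^2\Big)^{1/2}\le c_1K\sqrt{s+\log N}\;\eta . \tag{5}
$$

*Proof.* Let $c_*$ be a sufficiently small absolute constant, fixed in Appendix D. Take the weights of Lemma 3 with $\zeta=c_*/(6\log N)$. Define $\Phi X=\Pi_W(BX)$, viewed as a matrix with $N$ columns. Put $G=\Phi^T\Phi$ and $s'=2s+32\log N$.

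**Lemma 5.** If $c_1$ is large enough, then with probability at least $1-N^{-2}$,
$$
\max_{i,j}|(G-I)_{ij}|\le\frac{c_*}{\log N},\qquad s'\|\Phi\|^2\le\frac{c_*m}{\log N}. \tag{6}
$$

*Proof.* See Appendix C. ∎

**Lemma 6 (Dual certificate).** Assume (6), fix $\bar\sigma$, and let $S=\{(i,k):i\in S_k\}$. With probability at least $1-N^{-2}$ over the supports, there are a set $\Omega\supset S$ with $|\Omega|\le4s'K$ and signs $\sigma\in\{\pm1\}^\Omega$ equal to $\bar\sigma$ on $S$, such that:

1. $G_{\Omega\Omega}\succeq I/2$;
2. for each $j\notin\Omega$, the vector $g_j=G_{\Omega\Omega}^{-1}G_{\Omega j}$ satisfies $\|g_j\|\le1$ and $|\sigma^Tg_j|\le1/2$.

*Proof.* See Appendix D. ∎

Work on these two events. Let $\bar X=\bar UW$ and $D=(U^*-\bar U)W$, regarded as vectors of length $N$. Lemma 2 gives $\|\Phi D\|\le\varrho:=2\eta\sqrt K$. Since $\sigma^T\bar X_\Omega=\|\bar X\|_1$, optimality gives
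$$
0\ge\|\bar X+D\|_1-\|\bar X\|_1\ge\sigma^TD_\Omega+\|D_{\Omega^c}\|_1 .
$$
We also have the identity
$$
D_\Omega=G_{\Omega\Omega}^{-1}\Phi_\Omega^T\Phi D-\sum_{j\notin\Omega}g_jD_j, \tag{7}
$$
whose first term has norm at most $\sqrt2\varrho$. Taking the inner product of (7) with $\sigma$ yields
$$
\|D_{\Omega^c}\|_1\le\sqrt{2|\Omega|}\,\varrho+\tfrac12\|D_{\Omega^c}\|_1 .
$$
Taking norms in (7) yields $\|D_\Omega\|\le\sqrt2\varrho+\|D_{\Omega^c}\|_1$. Therefore
$$
\|D\|_F\le\sqrt2\varrho\,(1+4\sqrt{|\Omega|})\le20\sqrt2\,K\sqrt{s'}\,\eta ,
$$
which proves (5). ∎

**Theorem 7 (Noiseless recovery).** On the events of Theorem 4, if $\epsilon=\epsilon'=0$, then every solution of the linear program (PT) has $u_k^*=\bar u_k$ for all $0\le k<K$. If $\operatorname{rank}\mathcal O_K=n$, the states are also recovered exactly.

*Proof.* All weights are positive, so (5) gives $U^*=\bar U$. The two initial states then differ by an element of $\ker\mathcal O_K$. ∎

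**Remark 8.** (a) The last input is seen only through $CB$. Exact recovery by (PT) thus requires static basis pursuit to succeed with $p$ Gaussian measurements, which takes order $s\log(m/s)$ of them [20]. The sensor count in (4) is therefore optimal up to a constant when $\log^2N\le s\le m^{0.99}$ and $K$ is polynomial in $m$.

(b) The distribution of $B$ is used only to obtain (6). The conclusions hold for any $B$ satisfying these two inequalities, which can be checked without enumerating supports.

(c) Since the initial state is arbitrary, Theorem 4 applies to any window of a longer record. A window of length $O((n/p)^2\log^4m)$ recovers its central input with error $O\big((n/p)^2\log^4m\,\sqrt{s+\log m}\;\eta\big)$. This bound is independent of the record length and involves $(A,C)$ only through $\eta$.

### C. Case 2: Inputs with Arbitrary Supports

Example 2 below shows that diagonal weights cannot handle all supports. We therefore allow $W$ to mix time steps.

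**Lemma 9 (Balancing).** Consider a horizon $L$ with $q=\dim\mathcal Y_{[0,L-1]}>0$, and put $\kappa=q/L$. There is an invertible $W\in\mathbb R^{L\times L}$ with $\|T_W-\kappa I\|\le\kappa/20$.

*Proof.* See Appendix E. ∎

Take $L=\lceil2n/p\rceil$, so that $\kappa\ge p/2$ by (3), and fix such a $W$. For $K\ge L$, cover the input times by $\lceil K/L\rceil$ windows of length $L$. Solve (PG) on each window, using its $L+1$ outputs. Take $u_k^*$ from any solution on any window containing $k$.

**Theorem 10 (Noisy recovery).** There is an absolute constant $c_2$ with the following property. Let $(A,C)$ be arbitrary, let $B$ be Gaussian, and suppose that
$$
p\ge c_2\sqrt{ns}\,\log m. \tag{8}
$$
With probability at least $1-2e^{-p/c_2}$, simultaneously for all $K\ge L$, all $s$-sparse inputs, initial states, disturbances and noises,
$$
\sum_{k=0}^{K-1}\|u_k^*-\bar u_k\|\le26\,\|W\|\,\|W^{-1}\|\,K\eta. \tag{9}
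$$

*Proof.* Define $\Psi X=\sqrt{p/\kappa}\,\Pi_W(BX)$ for $X\in\mathbb R^{m\times L}$.

**Lemma 11.** Under (8), with probability at least $1-2e^{-p/c_2}$, every $X$ with at most $5sL$ nonzero rows satisfies
$$
0.9\|X\|_F\le\|\Psi X\|_F\le1.1\|X\|_F .
$$

*Proof.* See Appendix F. ∎

We now use the cone argument of [18], in its block form [19]. Fix a window and put $D=(U^*-\bar U)W$. Let $I_0$ be the set of nonzero rows of $\bar UW$, so $|I_0|\le sL$. Optimality gives
$$
\|D_{I_0^c}\|_{2,1}\le\|D_{I_0}\|_{2,1}\le\sqrt{sL}\,\|D_{I_0}\|_F .
$$
Order the other rows of $D$ by decreasing norm and split them into groups $I_1,I_2,\dots$ of size $4sL$, the last possibly smaller. With $D'=D_{I_0\cup I_1}$,
$$
\sum_{j\ge2}\|D_{I_j}\|_F\le\frac{\|D_{I_0^c}\|_{2,1}}{\sqrt{4sL}}\le\tfrac12\|D'\|_F .
$$
Thus $\|D\|_F\le1.5\|D'\|_F$ and $\|\Psi D\|_F\ge(0.9-0.55)\|D'\|_F$. Lemma 2 and $p/\kappa\le2$ give $\|D\|_F\le13\eta\sqrt L\,\|W\|$.

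By Cauchy–Schwarz, the errors in this window sum to at most $13\|W\|\|W^{-1}\|L\eta$. There are at most $2K/L$ windows, which proves (9). ∎

**Theorem 12 (Noiseless recovery).** On the event of Theorem 10, if $\epsilon=\epsilon'=0$, then every $s$-sparse input is recovered exactly on every horizon $K\ge L$. If $\operatorname{rank}\mathcal O_K=n$, the states are then uniquely determined.

*Proof.* Put $\eta=0$ in (9) and argue as for Theorem 7. ∎

**Remark 13.** The order $\sqrt{ns}$ is necessary for (PG), whatever $B$ and $W$ are. Suppose that $\operatorname{rank}\mathcal O_K=n$ and that every $s$-sparse input solves its noiseless problem (PG) on horizon $K$. The feasible inputs form a translate of a fixed subspace, whose orthogonal complement $\mathcal V$ has dimension at most $pK$.

Choose $m'=\min(m,sK)$ channels. Let channel $i$ fire once, at time $k(i)$ with amplitude $\pm1$, with at most $s$ channels per time. Optimality provides an element of $\mathcal V$ whose $i$th row, for each chosen $i$, is the gradient of the corresponding row norm. This gradient is a nonzero multiple of row $k(i)$ of $WW^T$. Flipping one amplitude and subtracting isolates that channel among the chosen ones.

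Any chosen channel can be given any time, so $\mathcal V$ projects onto $\mathbb R^{m'\times K}$. Hence $p\ge m'$, and $p<m$ gives $p\ge sK$. Since $(K+1)p\ge n$, we obtain $p^2\ge ns/2$.

## IV. Examples

Both examples use $n=2p$, a horizon $K\ge2$, and
$$
A=\begin{pmatrix}0&\gamma I\\0&\chi I\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\qquad C=\begin{pmatrix}I&0\end{pmatrix}.
$$
Here $\gamma>0$, $\chi\in\{0,1\}$, and $B$ is Gaussian. Without noise or disturbance,
$$
y_{k+2}-\chi y_{k+1}=B_1(u_{k+1}-\chi u_k)+\gamma B_2u_k ,
$$
and the initial state can set $y_0,y_1$ arbitrarily. An input $H=(h_k)$ therefore gives zero output from some initial state if and only if
$$
B_1(h_{k+1}-\chi h_k)+\gamma B_2h_k=0,\qquad 0\le k\le K-2. \tag{10}
$$

The hypotheses of [1, Thm. 12] are:

- $\operatorname{rank}\mathcal O_K=n$;
- $CB$ has restricted isometry constant $\delta_{2s}<\sqrt2-1$;
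- $\operatorname{rank}[\mathcal O_K\ \mathcal J]=n+\operatorname{rank}\mathcal J$, whenever $\mathcal J$ is the input-output matrix restricted to $2s$ channels at each time.

The first holds because $\gamma>0$. The second holds with probability at least $0.99$ if $p\ge cs\log(em/s)$ with $c$ large [22]. If $p\ge6s$, any $6s$ columns of $[B_1\ B_2]$ are almost surely independent. Then (10) has no nonzero solution with $2s$-sparse columns, so each $[\mathcal O_K\ \mathcal J]$ has full column rank. This gives the third.

Put $Q=B_1^+B_2$, where $B_1^+$ is the pseudoinverse. Almost surely $B_1B_1^+=I$, so $h_k=(\chi I-\gamma Q)^kh_0$ solves (10) for every $h_0$. Fix $\gamma$ so small that $\gamma\|Q\|_{1\to1}\le1/(2K^2)$ with probability at least $0.99$. We work on the intersection of these events.

### A. Example 1: Failure of Unweighted $\ell_1$ Recovery

Let $\chi=0$. Take any input with $\bar u_0\ne0$, and put $h_k=(-\gamma Q)^k\bar u_0$. Then $\bar U-H$ is feasible and its first column vanishes. Also $\sum_{k\ge1}\|h_k\|_1<\|\bar u_0\|_1$. Hence $\bar U-H$ has strictly smaller $\ell_1$ norm than $\bar U$.

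Thus (P1) fails on every input with $\bar u_0\ne0$, which disproves [1, Thm. 12]. Under (4), Theorem 7 applies to this same network.

### B. Example 2: Limits of Recovery over All Supports

Let $\chi=1$. Consider any norm $\|\cdot\|_\#$ on $\mathbb R^{m\times K}$ that depends only on the absolute values of the entries. This includes all weighted $\ell_1$ norms and $\|\cdot\|_{2,1}$, and the norm may depend on $B$.

Let $U^{(i)}$ be the $1$-sparse input that holds channel $i$ at the value $1$. Choose $i$ to maximize $\|U^{(i)}\|_\#$, and put $\bar U=U^{(i)}$ and $h_k=(I-\gamma Q)^k\bar u_0$. The input $V=\bar U-H$ is feasible, and
$$
\sum_{j,k}|V_{jk}|\le\sum_{k<K}\Big[\big(1+\tfrac1{2K^2}\big)^k-1\Big]\le\sum_{k<K}\frac k{K^2}<1 .
$$
The norm is monotone in the absolute values of the entries, so
$$
\|V\|_\#\le\sum_j\max_k|V_{jk}|\;\|U^{(j)}\|_\#<\|\bar U\|_\# .
$$
No such norm recovers all $1$-sparse inputs.

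A network-dependent factor in (9) is also unavoidable. Take the initial state $(0,-B_1\bar u_0/\gamma)$ and the disturbance $d_k=(-\gamma kB_2\bar u_0,0)$. Then $\bar U$ produces zero output, as does the zero trajectory. Every decoder has total error at least $K/2$ on one of these two instances, while the required $\eta$ tends to zero with $\gamma$.

## V. Conclusion

### A. Summary

With Gaussian afferent weights and a sufficiently long record, the static compressed sensing rate suffices for randomly supported inputs, up to an additive polylogarithmic term. This holds whatever the recurrent and output stages are, provided the $\ell_1$ objective is tapered. All sparse inputs can be recovered with $O(\sqrt{ns}\log m)$ sensors by a convex objective that mixes time steps.

### B. Implications and Future Work

The output matrix may select any $p$ nodes, so these guarantees require no optimization of sensor placement. We do not claim that the horizon in (4) or the factor $K$ in (5) is optimal. Remark 13 concerns only (PG). It remains open whether another efficient decoder recovers all sparse inputs, for every $(A,C)$ and Gaussian $B$, with $s\operatorname{polylog}m$ sensors.

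## Appendix A: Proof of Lemma 2

Let $x_k$ be the difference between the feasible state and the true state, and let $h_k=u_k-\bar u_k$. Then $\|Cx_k\|\le2\epsilon$ and $\|x_{k+1}-Ax_k-Bh_k\|\le2\epsilon'$. The projection $x_k'$ of $x_k$ onto $\ker C$ is within $2\epsilon/\sigma_p(C)$ of $x_k$. Hence
$$
Bh_k=x'_{k+1}-Ax'_k+\xi_k,\qquad\|\xi_k\|\le2\eta .
$$
By (2), pairing with a generator gives a telescoping sum:
$$
\sum_jv_{i,j}^T(x'_{t+j+1}-Ax'_{t+j})=\sum_j\big(v_{i,j}^Tx'_{t+j+1}-v_{i,j-1}^Tx'_{t+j}\big)=v_{i,\nu_i-1}^Tx'_{t+\nu_i}=0 .
$$
With $H=(h_k)$ and $\Xi=(\xi_k)$, this says $BH-\Xi\perp\mathcal Y$. Therefore $(BH-\Xi)W\perp\mathcal YW^{-T}$, and $\|\Pi_W(BHW)\|_F\le\|\Xi W\|_F\le2\eta\sqrt K\|W\|$. ∎

## Appendix B: Proof of Lemma 3

We construct $\omega_k=w_k^{-2}$ as a positive sum of exponentials in $k$. Steps 1–4 make the diagonal of $T_W$ at least $(1-3\zeta)p$. Step 5 shows that $T_W\preceq pI$, which then controls all entries.

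Put $R=\lceil n/(\zeta p)\rceil$, $\delta=\zeta/R$ and $M=\lceil4R/\zeta^2\rceil$. Since $3\le R\le4n/(3\zeta p)$,
$$
R\le M/4,\qquad e^{-\delta M/4}\le\zeta,\qquad(2R+3)M\le15R^2/\zeta^2\le K_\zeta .
$$

For positive weights $\omega$ on an interval $I$, define
$$
\tau_k(I,\omega)=\sum_{b=1}^n\ \max_{0\ne\lambda\in\mathcal Y_I}\frac{\omega_k(\lambda_k)_b^2}{\sum_{l\in I}\omega_l\|\lambda_l\|^2}. \tag{11}
$$
This is the trace of the $k$th diagonal block of the projection onto $\{(\sqrt{\omega_l}\lambda_l)_l:\lambda\in\mathcal Y_I\}$. In particular, $\sum_k\tau_k=\dim\mathcal Y_I$, and $\tau_k=(T_W)_{kk}$ when $I=[0,K-1]$.

By (11), increasing weights at times other than $k$ cannot increase $\tau_k$. Translating generators also gives the following comparison. If $0\in I'\subset I-k$, $\omega'_0=1$, and $\omega_{k+l}/\omega_k\le\rho\,\omega'_l$ for all $l\in I'$, then
$$
\tau_k(I,\omega)\ge\rho^{-1}\tau_0(I',\omega'). \tag{12}
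$$

*Step 1: Exponential weights.* For every real $\theta$,
$$
\tau_0([-R,R],e^{\theta l})\ge(1-\zeta)p. \tag{13}
$$
Indeed, by (3), some $k\in[0,R]$ has $\tau_k([0,R],e^{\theta l})\ge p-n/(R+1)$. Translate that position to zero and enlarge the interval. Similar averaging is used for leverage scores of Fourier-sparse signals [21].

We also need one-sided bounds. Let $V=\operatorname{span}\{v_{i,0}:\nu_i\le R+1\}$, so that $\dim V\ge p-n/(R+2)\ge(1-\zeta)p$. Every vector of $V$ is the value at time zero of an element of $\mathcal Y_{[0,R]}$. In the $b$th term of (11), choose this value to be the projection of the $b$th coordinate vector onto $V$. Summing over $b$ gives
$$
\liminf_{\theta\to-\infty}\tau_0([0,R],e^{\theta l})\ge\dim V .
$$
The same argument applies on $[-R,0]$ with the vectors $v_{i,\nu_i-1}$. Thus, for all sufficiently large $\theta>0$,
$$
\tau_0([0,R],e^{-\theta l})\ge(1-2\zeta)p,\qquad\tau_0([-R,0],e^{\theta l})\ge(1-2\zeta)p. \tag{14}
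$$

*Step 2: A change of slope.* For $\alpha\le\beta$, put the weights $\max(e^{\alpha l},e^{\beta l})$ on $[-R,R]$. Let $\tau_-(\alpha,\beta)$, $\tau_0(\alpha,\beta)$ and $\tau_+(\alpha,\beta)$ be the sums of $\tau_l$ over $l<0$, $l=0$ and $l>0$. Their total does not depend on $\alpha,\beta$. Put $F(\theta)=\tau_+(\theta,\theta)$.

Passing from $(\alpha,\alpha)$ to $(\alpha,\beta)$ raises weights only at positive times. So it does not increase $\tau_-$ or $\tau_0$, and does not decrease $\tau_+$. Passing from $(\beta,\beta)$ to $(\alpha,\beta)$ raises weights only at negative times, so it does not increase $\tau_+$. Hence
$$
F(\alpha)\le\tau_+(\alpha,\beta)\le F(\beta),\qquad
\tau_0(\alpha,\beta)\ge\tau_0(\alpha,\alpha)-\big(F(\beta)-F(\alpha)\big). \tag{15}
$$

Let $g=\dim\mathcal Y_{[1,R]}$. The number $F(\theta)$ is the trace of a projection compressed to the positive times. This compression has all eigenvalues in $[0,1]$, and at least $g$ of them equal $1$. Its rank is at most $g+n$, since at most $\sum_i(\nu_i-1)\le n$ generators occupy both times $0$ and $1$. So $F$ is nondecreasing with values in $[g,g+n]$.

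*Step 3: Choice of slopes.* On the grid $\delta\mathbb Z$, the function $\lfloor(F-g)/(\zeta p)\rfloor$ jumps at most $R$ times. Select both endpoints of every jump and the point $0$. Add one negative and one positive grid point, beyond all the others and far enough out for (14).

We obtain $\theta_0<\dots<\theta_J$ with $J\le2R+2$, and $\theta_{j_0}=0$ for some $0<j_0<J$. Consecutive slopes differ by at least $\delta$. For each $j\ge1$, either $F(\theta_j)-F(\theta_{j-1})\le\zeta p$ or $\theta_j-\theta_{j-1}=\delta$. In both cases,
$$
\tau_0(\theta_{j-1},\theta_j)\ge(1-2\zeta)p. \tag{16}
$$
In the first case this follows from (13) and (15). In the second it follows from (13) and (12) with $\rho=e^{\delta R}=e^\zeta$.

*Step 4: The weights.* Put $t_j=jM$ for $1\le j\le j_0$, and $t_j=K-1-(J+1-j)M$ for $j_0<j\le J$. Consecutive $t_j$ are at least $M$ apart, since $K-1\ge(J+1)M$. Define affine functions $\ell_j$ and weights $\omega_k$ by
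$$
\ell_{j_0}=0,\qquad\ell_j(x)-\ell_{j-1}(x)=(\theta_j-\theta_{j-1})(x-t_j),\qquad\omega_k=\sum_{j=0}^Je^{\ell_j(k)} .
$$
Then $\ell_j$ has slope $\theta_j$, and
$$
e^{\ell_j(x)}\le\zeta e^{\ell_{j-1}(x)}\ \text{ if }x\le t_j-\tfrac M4,\qquad
e^{\ell_{j-1}(x)}\le\zeta e^{\ell_j(x)}\ \text{ if }x\ge t_j+\tfrac M4. \tag{17}
$$
Clearly $\omega_k\ge1$. On $[t_{j_0}+M/4,\,t_{j_0+1}-M/4]$, (17) gives $\omega_k\le1+2\zeta/(1-\zeta)\le2$. This interval contains every $k$ with $K_\zeta\le k\le K-1-K_\zeta$. So $w_k=\omega_k^{-1/2}$ has the stated size.

Suppose $M/2\le k\le K-1-M/2$, and let $t_j$ be nearest to $k$. Every other $t_i$ is at distance at least $M/2$ from $k$. For $|l|\le R$, summing the geometric series from (17) gives
$$
\omega_{k+l}\le\frac{e^{\ell_{j-1}(k+l)}+e^{\ell_j(k+l)}}{1-\zeta}\le\frac{\omega_k}{1-\zeta}\max(e^{\theta_{j-1}l},e^{\theta_jl}).
$$
If $k<M/2$, then (17) gives $\omega_{k+l}\le\omega_ke^{\theta_0l}/(1-\zeta)$ for $0\le l\le R$. If $k>K-1-M/2$, it gives the same bound with $\theta_J$ for $-R\le l\le0$. By (12), (14) and (16), in all three cases
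$$
(T_W)_{kk}\ge(1-\zeta)(1-2\zeta)p\ge(1-3\zeta)p. \tag{18}
$$

*Step 5: The operator bound.* Let $\mu$ be the measure on $\mathbb C$ that, for each $j$, spreads mass $e^{\ell_j(0)}$ uniformly over the circle $|z|=e^{\theta_j/2}$. Then $\int z^k\bar z^l\,d\mu$ equals $\omega_k$ if $k=l$, and zero otherwise.

Let $\Lambda_a=\lambda^aW^{-1}$ be an orthonormal basis of $\mathcal YW^{-1}$. The vector polynomials $\lambda^a(z)=\sum_k\lambda^a_kz^k$ are orthonormal in $L^2(\mu;\mathbb C^n)$. At each $z$, they lie in the span of the $p$ vectors $\sum_jv_{i,j}z^j$. Let $P(z)$ be the orthogonal projection onto this span, and let $P_b(z)$ be its $b$th column.

For $x\in\mathbb R^K$, put $f(z)=\sum_kx_kw_kz^k$. Then $\int|f|^2d\mu=\|x\|^2$. Since $P(z)\lambda^a(z)=\lambda^a(z)$,
$$
(\Lambda_ax)_b=\int\overline{f(z)}\,(\lambda^a(z))_b\,d\mu=\int\big(f(z)P_b(z)\big)^*\lambda^a(z)\,d\mu .
$$
Bessel's inequality, applied for each $b$, gives
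$$
x^TT_Wx=\sum_{a,b}(\Lambda_ax)_b^2\le\int|f(z)|^2\operatorname{tr}P(z)\,d\mu\le p\|x\|^2 .
$$
Thus $pI-T_W$ is positive semidefinite. By (18), its diagonal entries are at most $3\zeta p$. Hence all its entries have absolute value at most $3\zeta p$. ∎

## Appendix C: Proof of Lemma 5

Let $b_i$ be the columns of $B$. The entry of $G$ indexed by $(i,k),(j,l)$ is $b_i^T\Pi_{kl}b_j$. Its mean is $(T_W)_{kl}/p$ if $i=j$, and zero otherwise. By Lemma 3, all entries of $\mathbb EG-I$ have absolute value at most $c_*/(2\log N)$.

Since $\Pi_W$ is a projection, $\|\Pi_{kl}\|\le1$ and $\|\Pi_{kl}\|_F^2\le\operatorname{tr}\Pi_{kk}\le2p$. The Hanson–Wright inequality [22] states that, for a standard Gaussian vector $\xi$ and a square matrix $Z$,
$$
\mathbb P\big(|\xi^TZ\xi-\operatorname{tr}Z|>t\big)\le2\exp\big(-c\min(t^2/\|Z\|_F^2,\ t/\|Z\|)\big).
$$
Apply it to $\sqrt p\,b_i$ when $i=j$, and to $\sqrt p\,(b_i,b_j)$ otherwise. Each entry of $G$ deviates from its mean by more than $c_*/(2\log N)$ with probability at most $2\exp(-cc_*^2p/\log^2N)\le2N^{-5}$.

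The Gaussian norm bound $\mathbb P(\sqrt p\|B\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ gives $\|\Phi\|^2\le\|B\|^2\le9m/p$, except with probability $e^{-m/2}$. By (4), $p\ge9s'\log N/c_*$ when $c_1$ is large. This gives the second inequality in (6).

The total failure probability is at most $2N^{-3}+e^{-m/2}$. It is at most $N^{-2}$ because $N\ge m>p\ge c_1\log^3N$. ∎

## Appendix D: Proof of Lemma 6

We use the following case of [23, Thm. 3.1]. There is an absolute constant $c_3>0$ with this property. Let $X$ have $N$ unit columns whose pairwise inner products are at most $c_3/\log N$ in absolute value. If $\Omega$ is a uniform subset of a fixed size at most $c_3N/(\|X\|^2\log N)$, then $\|X_\Omega^TX_\Omega-I\|\le1/4$ with probability at least $1-216N^{-4}$.

For small $c_*$, (6) puts the squared column norms of $\Phi$ in $[2/3,4/3]$. It also gives $2s'\le m$, and forces $N$ to exceed any prescribed absolute constant.

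*Coupling.* Include each of the $N$ indices in $\Omega$ independently with probability $2s'/m$. Give the indices independent uniform signs $\sigma$. Following [16], let $\Omega_k^+$ consist of those $i$ with $(i,k)\in\Omega$ and $\sigma_{ik}=\bar\sigma_{ik}$.

If $|\Omega_k^+|\ge s$, choose $S_k$ uniformly among its $s$-subsets. Otherwise choose $S_k$ uniformly among all $s$-subsets. By symmetry, the $S_k$ are independent and uniform, as required.

Since $\mathbb E|\Omega_k^+|=s'\ge2s$, Chernoff's bounds give
$$
\mathbb P(|\Omega_k^+|<s)\le e^{-s'/8}\le N^{-4},\qquad\mathbb P(|\Omega|>4s'K)\le e^{-2s'K/3}\le N^{-4}.
$$
Outside these events, $\Omega\supset S$ has the required size and $\sigma=\bar\sigma$ on $S$.

*The Gram matrix.* Given its size, $\Omega$ is uniform. For small $c_*$, (6) allows the quoted theorem to be applied to $\Phi$ with normalized columns, for every size up to $4s'K$. Thus $G_{\Omega\Omega}\succeq\frac34\cdot\frac23I=I/2$, with additional failure probability at most $216N^{-4}$.

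*The other columns.* For fixed $j$, the sum $Z_j=\sum_{i\in\Omega\setminus\{j\}}G_{ij}^2$ has independent terms in $[0,c_*^2/\log^2N]$. Its mean is at most $(2s'/m)\,G_{jj}\|\Phi\|^2\le4c_*/\log N$.

Put $t=1/(128\log N)$. For small $c_*$ we have $t\ge2e\,\mathbb EZ_j$, and Chernoff's bound gives
$$
\mathbb P(Z_j\ge t)\le2^{-t\log^2N/c_*^2}\le N^{-4}.
$$
Outside the failure events, $\|g_j\|^2\le4Z_j\le1/(32\log N)\le1$ for all $j\notin\Omega$.

The vectors $g_j$ depend only on $\Omega$. Condition on any $\Omega$ for which they satisfy this bound. Hoeffding's inequality then gives $\mathbb P(|\sigma^Tg_j|>1/2\mid\Omega)\le2N^{-4}$. The total failure probability is at most $(K+217+3N)N^{-4}\le N^{-2}$. ∎

## Appendix E: Proof of Lemma 9

We follow the potential method of operator scaling [17]. The point specific to networks is that the required rank inequality always holds.

*Step 1: A rank inequality.* Let $\mathcal X\subset\mathbb R^L$ have dimension $d$. We claim that the functionals $\lambda\mapsto b^T\lambda x$ on $\mathcal Y$, with $b\in\mathbb R^n$ and $x\in\mathcal X$, span a space of dimension at least $\kappa d$.

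Put $q_i=(L+1-\nu_i)_+\le L$, so that $\sum_iq_i=q$. Fix $i$ with $q_i>0$. Choose $b$ to pair to $1$ with $v_{i,j}$ and to $0$ with the other $v_{i',j'}$. The functional then takes the value $x_{t+j}$ on generator $(i,t)$, and vanishes on generators with $i'\ne i$.

It therefore suffices to show that
$$
V_i=\operatorname{span}\{(x_j,\dots,x_{j+q_i-1}):x\in\mathcal X,\ 0\le j\le L-q_i\}
$$
has dimension at least $\min(q_i,d)$, because $\min(q_i,d)\ge q_id/L$.

Suppose $V_i^\perp\subset\mathbb R^{q_i}$ has dimension $d'\ge1$. Identify vectors with polynomials and take a basis of $V_i^\perp$ with distinct degrees. Adjoin the products of its highest-degree element with $z,\dots,z^{L-q_i}$. This gives $d'+L-q_i$ independent vectors of $\mathbb R^L$ orthogonal to $\mathcal X$. Hence $d\le q_i-d'=\dim V_i$, which proves the claim.

*Step 2: A potential bounded below.* Fix a basis $\lambda^1,\dots,\lambda^q$ of $\mathcal Y$. For invertible $Q$, define
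$$
\mathcal F(Q)=\log\det\big(\langle\lambda^aQ,\lambda^bQ\rangle\big)_{a,b}-\kappa\log\det(QQ^T).
$$
Take a singular value decomposition $Q=O\operatorname{diag}(\rho_j)O'$ with $\rho_1\ge\dots\ge\rho_L$. Let $E(O)$ be the $nL\times q$ matrix with columns $\operatorname{vec}(\lambda^aO)$. Its rows fall into $L$ blocks, one for each column of $O$.

Call a set of $q$ rows *good* if the numbers $n_j$ of its rows in block $j$ satisfy $\sum_{j\le d}n_j\ge\kappa d$ for all $d$. By Step 1, choosing independent rows greedily, block by block, gives a good set with nonzero minor. The largest squared good minor is continuous in $O$. By compactness, it is bounded below by some $\beta>0$.

The Cauchy–Binet formula now gives, for a suitable good set,
$$
\mathcal F(Q)\ge\log\beta+2\sum_j(n_j-\kappa)\log\rho_j\ge\log\beta .
$$
The last inequality follows by summation by parts, since $\sum_jn_j=\kappa L$.

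*Step 3: Descent.* Put $W=Q^{-T}$, $T=T_W$ and $Z=-(T-\kappa I)/(2q)$. Since $T\succeq0$ and $\operatorname{tr}T=q$, we have $\|Z\|\le1/2$.

Differences of $\mathcal F$ do not depend on the basis of $\mathcal Y$, so we may assume that the $\lambda^aQ$ are orthonormal. Use $\log\det X\le\operatorname{tr}(X-I)$ for $X\succ0$, and $e^x\le1+x+x^2$ for $|x|\le1$. Then
$$
\begin{aligned}
\mathcal F(Qe^{Z/2})-\mathcal F(Q)&\le\operatorname{tr}\big(T(e^Z-I)\big)-\kappa\operatorname{tr}Z\\
&\le\operatorname{tr}\big((T-\kappa I)Z\big)+q\|Z\|_F^2=-\frac{\|T-\kappa I\|_F^2}{4q}.
\end{aligned}
$$
Since $\mathcal F$ is bounded below, iterating $Q\mapsto Qe^{Z/2}$ reaches $\|T_W-\kappa I\|\le\kappa/20$ in finitely many steps. ∎

## Appendix F: Proof of Lemma 11

We use [24, Thm. 3.1 and (2.1)] in the following form. Let $\mathcal A$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d$. Let $\mathcal E$ be its entropy integral $\int_0^\infty\sqrt{\log\mathsf N(\mathcal A,t)}\,dt$, where $\mathsf N$ denotes covering numbers in operator norm. For a standard Gaussian vector $\xi$,
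$$
\sup_{Z\in\mathcal A}\big|\|Z\xi\|^2-\|Z\|_F^2\big|\le c\big(\mathcal E(\mathcal E+d_F)+d_Fd\big)+t, \tag{19}
$$
except with probability $2\exp\big(-c\min\{t^2/(d^2(\mathcal E+d_F)^2),\ t/d^2\}\big)$.

Put $m'=\min(5sL,m)$. Let $\mathcal X$ consist of the $m\times L$ matrices of unit Frobenius norm with at most $m'$ nonzero rows. Define the linear map $Z_X:\Gamma\mapsto\kappa^{-1/2}\Pi_W(\Gamma X)$ on $\mathbb R^{n\times m}$. Then $\Psi X=Z_X(\sqrt p\,B)$, and for $X,X'\in\mathcal X$,
$$
\|Z_X\|_F^2=\kappa^{-1}\operatorname{tr}(XT_WX^T)\in[0.95,1.05],\qquad\|Z_X-Z_{X'}\|\le\kappa^{-1/2}\|X-X'\| .
$$
For $\mathcal A=\{Z_X:X\in\mathcal X\}$, we may take $d_F=1.1$ and $d=\sqrt{2/p}$.

The dual Sudakov inequality [25] bounds the logarithm of the $t$-covering number of the Euclidean unit ball, in any norm, by $c(\mathbb E\|\xi\|/t)^2$, with the expectation taken in that norm. A standard Gaussian $m'\times L$ matrix has expected operator norm at most $\sqrt{m'}+\sqrt L$. Combining this with the volume bound and a union over row sets gives, for $0<t\le1$,
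$$
\log\mathsf N(\mathcal X,t)\le m'\log m+c\min\{(m'+L)/t^2,\ m'L\log(3/t)\}.
$$
Use the second term of the minimum for $t\le1/L$ and the first for $t>1/L$. Since $2\le L\le3n/p\le m$,
$$
\mathcal E\le\frac c{\sqrt p}\Big(\sqrt{m'\log m}+\sqrt{m'+L}\,\log(2L)\Big)\le c\sqrt{\frac{sL}p}\,\log m\le c\,\frac{\sqrt{ns}\,\log m}{p}.
$$
Take $t=0.05$ in (19). For large $c_2$, its right side is at most $0.1$, and the failure probability is at most $2e^{-p/c_2}$. Hence $\|\Psi X\|_F^2\in[0.85,1.15]$ for all $X\in\mathcal X$, which proves the lemma. ∎
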